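\documentclass[10pt,twocolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\ba}{{\bf a}}
\newcommand{\bd}{{\bf d}}
\newcommand{\be}{{\bf e}}
\newcommand{\bg}{{\bf g}}
\newcommand{\br}{{\bf r}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bw}{{\bf w}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bG}{{\bf G}}
\newcommand{\bPhi}{{\bf \Phi}}
\newcommand{\one}{{\bf 1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tsw}{\tilde{\sigma}_w}

\begin{document}
\sloppy

\title{A Short Proof of Exact Recovery for MAP-Matching Pursuit in Compressive Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
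\maketitle

\begin{abstract}
Maximum a posteriori matching pursuit (MAP-MP) is a greedy algorithm introduced by Lee for binary sparse signals. This paper gives a short, self-contained proof of its recovery theorem: a $K$-sparse binary vector of length $N$ is recovered in $K$ iterations from $\mathcal{O}((K+\tsw^2)\ln N)$ noisy Gaussian measurements, where $\tsw^2$ is the normalized noise variance. The proof consists of completing a square, one chi-square tail bound, and one change of variables. It never computes the distribution of a test statistic, and it needs none of the independence assumptions of the original argument. It applies to the algorithm exactly as defined, in which an index may be selected more than once. Subsequently, for the case in which repeated selections are barred, a separate short argument gives an explicit constant at least as good as the one in the original analysis.
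\end{abstract}

\section{Introduction}

Compressive sensing \cite{CRT} concerns the reconstruction of a $K$-sparse vector in $\mathbb{R}^N$ from $M$ linear measurements. Greedy algorithms, beginning with matching pursuit \cite{MallatZhang}, build the support one index at a time by correlating the columns of the sensing matrix with a residual. The main obstacle in their analysis is that the residual depends on the earlier decisions, and these were made using the same columns.

For orthogonal matching pursuit (OMP), Tropp and Gilbert \cite{TroppGilbert} dealt with this dependence by studying a run restricted to the true support. Fletcher and Rangan \cite{FletcherRangan} and Joseph \cite{Joseph} extended that method to noisy measurements. For binary signals, keeping the $K$ largest initial correlations also works; see Mazumdar and Sangwan \cite{MazumdarSangwan}. In none of these algorithms does a selected column compete again. In OMP, for example, the residual is orthogonal to it.

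Lee \cite{Lee} proposed MAP-MP, which ranks all $N$ columns by a log-likelihood ratio and subtracts the winner without any projection. The main theorem of \cite{Lee} states that a binary signal is recovered in $K$ iterations with
\begin{align}
M=\mathcal{O}\left((K+\tsw^2)\ln N\right) \label{eq:scaling}
\end{align}
measurements. Chae and Hong \cite{ChaeHong} later stated the same scaling for a different MAP rule, which bars repeated selections.

The only earlier argument for Lee's theorem that we know of is the original one. It uses three distributional lemmas, a Gaussian approximation of the correlations, two moment generating functions of the likelihood ratio, and a chain rule over the iterations. It also leaves three points open. First, distributions derived for a fixed set of undetected indices are used for the set that the algorithm produces. Second, the comparisons in \cite[Eq.~(26)]{Lee} are treated as independent, although they share a statistic. Third, the indices already selected are left out of the comparison, although the selection rule includes them.

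In this paper, we prove \eqref{eq:scaling} without computing any of those distributions. The key observation is that a greedy run does not change when the columns that have lost every comparison so far are made slightly worse. If the interference on some column ever becomes large, then such a shift of the losing columns is reversible and multiplies the Gaussian measure by a large factor. Large interference is therefore unlikely. This one argument covers the true, the false, and the previously selected indices together.

The restricted run that we use is due to \cite{TroppGilbert}. Bounding a probability by mapping the event injectively onto a much heavier one is a classical device, familiar from Peierls' argument \cite{Peierls}. We have not seen the particular shift used here in earlier work.

\section{Problem Statement}

Let $\bx\in\{0,1\}^N$ be a fixed vector whose support $\cT$ has known size $K$, with $1\le K\le N$. We observe
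\begin{align}
\by=\bPhi\bx+\bw, \label{eq:model}
\end{align}
where $\bPhi=[\ba_1,\ldots,\ba_N]\in\mathbb{R}^{M\times N}$ has independent $\mathcal{N}(0,\frac1M)$ entries and $\bw\sim\mathcal{N}({\bf 0},\sigma_w^2{\bf I})$ is independent of $\bPhi$. The case $\sigma_w=0$ is allowed. We put
\begin{align}
\tsw^2=M\sigma_w^2,\qquad D=K+\tsw^2 .
\end{align}
We may then write $\bw=\tsw\bg$, where $\bg$ is distributed as one more independent column of $\bPhi$.

Throughout, $\|\cdot\|$ is the Euclidean norm and $\be_n$ is the $n$th coordinate vector. For an index set $\cR$, its indicator vector is $\one_{\cR}$, and $\bPhi_{\mid\cR}$ consists of the corresponding columns.

\section{MAP-Matching Pursuit}

In this section, we first recall the algorithm and state two elementary lemmas. We then prove the recovery theorem.

\subsection{Algorithm}

MAP-MP starts from $\cS^0=\emptyset$ and $\br^0=\by$. In iteration $k=1,\ldots,K$, it computes
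\begin{align}
z_n^k&=\frac{\ba_n^T\br^{k-1}}{\|\ba_n\|}, &
J^k&=\arg\max_{n\in[1:N]}\Lambda_k(z_n^k), \label{eq:select}\\
\cS^k&=\cS^{k-1}\cup\{J^k\}, &
\br^k&=\by-\sum_{i\in\cS^k}\ba_i . \label{eq:update}
\end{align}
Ties are always resolved in favor of the smallest index. Recovery is exact when $\cS^K=\cT$.

Let $c_k=K-k+1+\tsw^2$. Up to a positive factor, the score in \cite[Eq.~(17)]{Lee} is
\begin{align}
\Lambda_k(z)=\frac{z^2}{c_k}-\frac{(z-1)^2}{c_k-1}
=1-\frac{(z-c_k)^2}{c_k(c_k-1)}. \label{eq:square}
\end{align}
Thus MAP-MP selects the correlation nearest to $c_k$. The value $c_k=1$ occurs only in the last iteration of the noise-free case, for which \cite[Eq.~(21)]{Lee} prescribes $\Lambda_K(z)=z^2$.

Lemma \ref{lem:score} reduces the MAP rule to the largest-correlation rule. Lemma \ref{lem:conc} bounds a few inner products, none of which involves the algorithm.

\begin{lemma}\label{lem:score}
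Suppose that $|\cR|=K-k+1$ and that
\begin{align}
|z_n-\one_{\cR}(n)|<\tfrac12\quad\text{for all } n\in[1:N]. \label{eq:sep}
\end{align}
Then $\Lambda_k(z_n)$ and $z_n$ are maximized by the same indices, and these lie in $\cR$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:score}.
\end{proof}

\begin{lemma}\label{lem:conc}
Let $\delta=0.05$, and let $\cG$ be the event that, for all $i,n\in[1:N]$,
\begin{gather*}
|\ba_n^T\ba_i-\be_n^T\be_i|\le\delta,\qquad |\ba_n^T\bw|\le\delta,\\
|\ba_n^T\by-x_n|\le\delta,\qquad \bw^T\by\ge-\delta,\qquad \|\by\|^2\le 2D.
\end{gather*}
Then $\mathbb{P}[\cG^c]\le 36N^2e^{-M/(3200D)}$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:conc}.
\end{proof}

\subsection{Remarks}

{\bf Noise Normalization}: The statement of \cite[Theorem~1]{Lee} prints $\tsw^2=\sigma_w^2/M$, whereas its proof and its experiments use $\tsw^2=M\sigma_w^2$, as we do. The former is a misprint. If two supports differ by one exchange, their noise-free measurements are about $\sqrt2$ apart. With $\sigma_w^2=1$, no decoder can then tell them apart reliably, however large $M$ is.

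{\bf Repeated Selections}: The maximum in \eqref{eq:select} includes the indices in $\cS^{k-1}$, and a single repetition makes recovery in $K$ iterations impossible. Condition \eqref{eq:sep} rules out repetitions and false indices at the same time.

\subsection{Asymptotic Analysis for Exact Recovery}

The following is \cite[Theorem~1]{Lee} in a non-asymptotic form. It places no restriction on the growth of $K$ or $\tsw^2$ with $N$. We have not optimized the constants.

\begin{theorem}\label{thm:main}
MAP-MP recovers $\bx$ in $K$ iterations with probability at least
\begin{align}
1-40N^2\exp\left(-\frac{M}{3200(K+\tsw^2)}\right). \label{eq:main}
\end{align}
In particular, if $M\ge10^4(K+\tsw^2)\ln N$, then it fails with probability at most $40N^{-9/8}$.
\end{theorem}

\begin{proof}
Define a \emph{reference run} that follows \eqref{eq:select} and \eqref{eq:update}, except that $J^k$ is the index in $\cR^k=\cT\setminus\cS^{k-1}$ with the largest correlation. This run always ends with $\cS^K=\cT$. It makes sense for any matrix with non-zero columns and any starting vector, even if they are not related by \eqref{eq:model}. Below, $\cR^k$, $\br^k$, $z_n^k$, and $J^k$ refer to the reference run on the actual input $(\bPhi,\by)$. Thus $\br^{k-1}=\sum_{i\in\cR^k}\ba_i+\bw$.

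\emph{1) Small interference suffices.} Define the interference
\begin{align*}
I_n^k=\sum_{i\in\cR^k\setminus\{n\}}\ba_n^T\ba_i ,
\end{align*}
and call iteration $k$ \emph{good} if $|I_n^k|\le\frac13$ for all $n\in[1:N]$. On $\cG$, a good iteration satisfies
\begin{align}
|\ba_n^T\br^{k-1}-\one_{\cR^k}(n)|\le\tfrac13+2\delta<0.44 \label{eq:good}
\end{align}
for all $n$. Since $0.97<\|\ba_n\|<1.03$, its correlations satisfy \eqref{eq:sep} with $\cR=\cR^k$. If $\cG$ holds and every iteration is good, then Lemma \ref{lem:score} and induction show that MAP-MP coincides with the reference run, and hence succeeds.

It remains to bound the probability of a first bad iteration. Condition on $\bw$, and fix $k$, $n$, a sign $\tau\in\{\pm1\}$, and $q\in\{K-k,K-k+1\}$. Let $\cB$ be the set of matrices $\bPhi$ such that
\begin{itemize}
\item $\cG$ holds and all iterations before the $k$th are good;
\item $\tau I_n^k>\frac13$, and $\cQ=\cR^k\setminus\{n\}$ has $q$ elements.
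\end{itemize}
There are at most $4KN$ such sets. By Lemma \ref{lem:conc}, the theorem follows once we show that
\begin{align}
\mathbb{P}[\cB]\le e^{-M/(864D)}. \label{eq:goal}
\end{align}
On $\cB$ we have $\frac13<q\delta$, so we may assume that $7\le q\le D$.

\emph{2) Shifting the losing columns preserves the run.} For $\bPhi\in\cB$, put $\lambda=\frac{1}{72D}$ and
\begin{align}
\bd=\tau\ba_n+\frac3q\,\by,\qquad
\bPhi'=\bPhi-\lambda\,\bd\,\one_{\cQ}^T . \label{eq:shift}
\end{align}
That is, $\ba_i'=\ba_i-\lambda\bd$ for $i\in\cQ$, and the other columns are unchanged. We claim that the reference runs on $(\bPhi',\by)$ and $(\bPhi,\by)$ make the same first $k-1$ selections.

Take $j<k$ and $i\in\cQ$. Write $\br=\br^{j-1}$, and let $\theta\in(\frac12,\frac32)$ be the winning correlation in iteration $j$. Since $|\cR^j|\ge q+1$, the event $\cG$ gives $\by^T\br\ge(1-\delta)(q+1)-\delta\ge0.95q$. By \eqref{eq:good} and $\cG$,
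\begin{align*}
\bd^T\br\ge2.85-1.44>1,\qquad
\bd^T\ba_i\le\delta+\tfrac37(1+\delta)=\tfrac12 .
\end{align*}
As $\theta/\|\ba_i\|<2$, we obtain $\bd^T\br>\theta\,\bd^T\ba_i/\|\ba_i\|$. Together with $\ba_i^T\br\le\theta\|\ba_i\|$, this yields
\begin{align*}
(\ba_i')^T\br<\theta\,\frac{(\ba_i-\lambda\bd)^T\ba_i}{\|\ba_i\|}\le\theta\|\ba_i'\| .
\end{align*}
Hence each shifted column is non-zero and still loses in iteration $j$. The winning column is unchanged because $J^j\notin\cQ$, so the next residual is unchanged as well. The claim follows by induction on $j$.

\emph{3) The shift is injective on $\cB$.} The matrix $\bPhi'$ contains $\ba_n$ unchanged, and
\begin{align*}
\bPhi'\bx+\bw=(1-3\lambda)\by-\lambda q\tau\ba_n .
\end{align*}
Therefore $\bPhi'$ determines $\by$, and hence $\bd$. By Step 2, the reference run on $(\bPhi',\by)$ then determines $\cQ$. Finally, $\bPhi=\bPhi'+\lambda\bd\one_{\cQ}^T$.

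\emph{4) The shift increases the measure.} Partition $\cB$ according to the value of $\cQ$. On each part, \eqref{eq:shift} is an affine map whose linear part multiplies each of the $M$ rows by ${\bf I}-\lambda(\tau\be_n+\frac3q\bx)\one_{\cQ}^T$. Since $\cQ\subseteq\cT\setminus\{n\}$, this matrix has determinant $1-3\lambda$. The images of the parts are disjoint by Step 3. Writing $p(\bPhi)\propto\exp(-\frac M2\sum_i\|\ba_i\|^2)$ for the density of $\bPhi$, we conclude that
\begin{align}
\int_{\cB}(1-3\lambda)^M p(\bPhi')\,{\rm d}\bPhi\le1 . \label{eq:cov}
\end{align}
On $\cB$, we have
\begin{align*}
\sum_{i\in\cQ}\bd^T\ba_i&\ge\tau I_n^k+3(1-\delta)>3+\tfrac16,\\
\frac q2\|\bd\|^2&\le q\|\ba_n\|^2+\frac9q\|\by\|^2\le4D .
\end{align*}
Moreover, $\ln(1-3\lambda)\ge-3\lambda-9\lambda^2$ and $9\le2D$. Consequently,
\begin{align*}
&\frac1M\ln\frac{(1-3\lambda)^Mp(\bPhi')}{p(\bPhi)}\\
&\quad=\ln(1-3\lambda)+\lambda\sum_{i\in\cQ}\bd^T\ba_i-\frac{\lambda^2q}{2}\|\bd\|^2\\
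&\quad\ge\frac{\lambda}{6}-6D\lambda^2=\frac{1}{864D}.
\end{align*}
Substituting this into \eqref{eq:cov} gives \eqref{eq:goal}, which completes the proof.
\end{proof}

The bound $40N^{-9/8}$ is summable. By the Borel--Cantelli lemma, along any sequence of such problems indexed by $N$, recovery is almost surely exact for all large $N$. The proof also applies word for word if the search in \eqref{eq:select} omits $\cS^{k-1}$.

\section{Extension to an Explicit Constant}

Theorem \ref{thm:main} establishes the theorem of \cite{Lee} in full and does not depend on this section. Although that theorem specifies no constant, the calculation behind it arrives at
\begin{align}
M=(1+\epsilon)(4K-2+4\tsw^2)\ln(K(N-K)) \label{eq:leeconst}
\end{align}
by comparing the undetected true indices with the false indices only. This comparison corresponds to barring repeated selections. We now justify \eqref{eq:leeconst} in that setting, with $2K$ in place of $4K-2$. The argument follows the plan of \cite{TroppGilbert}, with an averaging step for the noise. It uses the following standard bound.

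\begin{lemma}\label{lem:sphere}
For a fixed $\br\in\mathbb{R}^M$ and any $t\in\mathbb{R}$,
\begin{align*}
\mathbb{E}\left[e^{t\,\ba_n^T\br/\|\ba_n\|}\right]\le e^{t^2\|\br\|^2/(2M)} .
\end{align*}
\end{lemma}
\begin{proof}
See Appendix \ref{app:sphere}.
\end{proof}

\begin{theorem}\label{thm:const}
Suppose that the search in \eqref{eq:select} omits $\cS^{k-1}$. Fix $\epsilon>0$. If $K<N$ and
\begin{align}
M\ge(1+\epsilon)(2K+4\tsw^2)\ln(K(N-K)), \label{eq:const}
\end{align}
then the probability of exact recovery in $K$ iterations tends to one as $N\to\infty$.
\end{theorem}

\begin{proof}
Fix $\rho\in(1,1.1)$ with $\rho^8<1+\epsilon$, and put $\gamma=\rho^{-3}$, so that $\rho+\gamma\le2$. Let $L=K(N-K)\ge N-1$.

For $m\le M$, all singular values of an $M\times m$ matrix with independent $\mathcal{N}(0,\frac1M)$ entries lie within $\sqrt{m/M}+u$ of one, with probability at least $1-2e^{-Mu^2/2}$ for each $u>0$ \cite[Theorem~II.13]{DavidsonSzarek}. Let $\cE$ be the event that all singular values of $[\bPhi_{\mid\cT},\bg]$ lie in $[1/\rho,\rho]$. Since $M/K\to\infty$, we have $\mathbb{P}[\cE]\to1$.

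Consider MAP-MP with its search restricted to $\cR^k=\cT\setminus\cS^{k-1}$. This run depends only on $\bPhi_{\mid\cT}$ and $\bg$. It suffices to show that, in each of its iterations, every $n\notin\cT$ scores strictly less than some index in $\cR^k$. If $c_k=1$, the residual is the last true column, and this holds almost surely by the Cauchy--Schwarz inequality.

Suppose that $c_k>1$. Put $s=|\cR^k|$, $\theta=\max_{i\in\cR^k}z_i^k$, and $\mu=\min(\theta,\gamma)$. On $\cE$, we have $\theta\le\|\br^{k-1}\|\le\rho\sqrt{c_k}$. Hence $z_n^k<\mu$ implies $z_n^k<\theta<2c_k-z_n^k$, and then $n$ loses by \eqref{eq:square}. We therefore bound the probability that $z_n^k\ge\mu$.

Let $\xi_i=\ba_i^T\bw/\|\ba_i\|\sim\mathcal{N}(0,\tsw^2/M)$. On $\cE$, the weights $\omega_i=\|\ba_i\|/\sum_{\ell\in\cR^k}\|\ba_\ell\|$ are at most $\rho^2/s$. With all sums taken over $\cR^k$,
\begin{align*}
\theta\ge\sum\omega_iz_i^k
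=\frac{\|\sum\ba_i\|^2}{\sum\|\ba_i\|}+\sum\omega_i\xi_i
\ge\gamma+\sum\omega_i\xi_i .
\end{align*}
For $t>0$, Jensen's inequality now gives
\begin{align*}
e^{-t\mu}\le e^{-t\gamma}\Big(1+\frac{\rho^2}{s}\sum_{i\in\cT}e^{-t\xi_i}\Big),
\end{align*}
where the random set $\cR^k$ no longer appears. Apply Markov's inequality and Lemma \ref{lem:sphere} conditionally on $\bPhi_{\mid\cT}$ and $\bg$, and then take expectations. For $n\notin\cT$, this gives
\begin{align*}
\mathbb{P}[\cE,\,z_n^k\ge\mu]
\le\frac{3K}{s}\exp\Big(\!-t\gamma+\frac{t^2\rho^2(K+2\tsw^2)}{2M}\Big).
\end{align*}
At the optimal $t$, the exponent is $-M/(\rho^8(2K+4\tsw^2))$. The sum over $n\notin\cT$ and $s\in[1:K]$ is therefore at most $3(1+\ln L)L^{1-(1+\epsilon)/\rho^8}$, which tends to zero.
\end{proof}

Theorem \ref{thm:const} also holds for the unrestricted search if, in addition, $K\to\infty$ and $M\ge10^4D\ln K$. Indeed, Theorem \ref{thm:main} applied to $\bPhi_{\mid\cT}$ then shows that, with probability tending to one, no selected index wins again. The extra bound on $M$ follows from \eqref{eq:const} for large $N$ when $\ln K=o(\ln N)$. Without that bound, we do not claim the explicit constant for the unrestricted search.

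\section{Conclusion}

We have proved the recovery theorem for MAP-MP from one chi-square tail bound and one change of variables. Shifting the losing columns takes the place of a conditional analysis of the iterations. It shows that, with high probability, every correlation stays within $\frac12$ of its ideal value throughout the run. A remaining question is whether \eqref{eq:const} suffices for the unrestricted search at every sparsity level.

\appendices

\section{Proof of Lemma \ref{lem:score}}\label{app:score}

By \eqref{eq:sep}, the largest $z_n$ is attained only in $\cR$. If $k<K$, then $z_n<\frac32<c_k$ for all $n$, and $\Lambda_k$ is strictly increasing below $c_k$ by \eqref{eq:square}.

If $k=K$, write $\cR=\{\ell\}$ and take $n\ne\ell$. When $c_K>1$, we have $|z_\ell-c_K|<c_K-\frac12<|z_n-c_K|$. When $c_K=1$, we have $z_\ell^2>\frac14>z_n^2$. In both cases, $\ell$ is the unique maximizer of the score.

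\section{Proof of Lemma \ref{lem:conc}}\label{app:conc}

We use the tail bound $\mathbb{P}[|\chi_M^2/M-1|>t]\le2e^{-Mt^2/8}$ for $0<t<1$ \cite[Example~2.11]{Wainwright}. Let $\bG=[\bPhi,\bg]$. For fixed unit vectors $\bu$ and $\bv$, apply this bound to $\|\bG(\bu+\bv)\|^2$ and $\|\bG(\bu-\bv)\|^2$, and subtract. After rescaling, any fixed $\bu$ and $\bv$ satisfy
\begin{align*}
|(\bG\bu)^T\bG\bv-\bu^T\bv|\le t\|\bu\|\|\bv\|
\end{align*}
except with probability at most $4e^{-Mt^2/8}$.

The vectors $\ba_n$, $\bw$, and $\by$ are the images under $\bG$ of $\be_n$, $\tsw\be_{N+1}$, and $(\bx,\tsw)$, whose norms are $1$, $\tsw$, and $\sqrt D$. Take $t=\delta/\sqrt D$ and a union bound over the $(N+2)^2\le9N^2$ pairs. This gives the first three inequalities of $\cG$ directly. It also gives $\bw^T\by\ge\tsw^2-\delta\tsw\ge-\delta$ and $\|\by\|^2\le(1+t)D\le2D$. Finally, $t^2/8=1/(3200D)$.

\section{Proof of Lemma \ref{lem:sphere}}\label{app:sphere}

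The direction $\bu=\ba_n/\|\ba_n\|$ is independent of $\|\ba_n\|$, and $\mathbb{E}\|\ba_n\|^{2m}\ge1$ for every integer $m\ge0$ by Jensen's inequality. Hence each even moment of $\bu^T\br$ is at most the corresponding moment of $\ba_n^T\br\sim\mathcal{N}(0,\|\br\|^2/M)$. The odd moments of both vanish. Summing the exponential series proves the lemma.

\end{document}
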